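# A GAUSSIAN ROUNDING METHOD THAT PRESERVES A FIXED NUMBER OF QUADRATIC DC CONSTRAINTS AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems made of a norm constraint, \(m\) reverse convex quadratic constraints and \(s\) arbitrary quadratic equations or inequalities. Two indefinite constraints already make the gap of the semidefinite relaxation unbounded. We show that the guarantees of Gaussian rounding can nevertheless be kept for every fixed \(s\), with constants independent of \(s\). Suppose that the system is feasible, and that the norm is within a polynomial factor of the Euclidean norm and has a convex relaxation whose Gaussian rounding loses a factor \(\alpha\). Then a randomized method meets the \(s\) constraints to any prescribed accuracy, the norm constraint within \((1+\varepsilon)\alpha\), and the reverse convex constraints within \(O(m^2/\varepsilon^2)\) in the real case and \(O(m/\varepsilon)\) in the complex case. For fixed \(s\) and \(\varepsilon\), it uses polynomially many exact real operations and convex subproblems. For real \(\ell_p\) norms with \(2<p<\infty\), the factor \(\alpha\) equals the known NP-hardness threshold.

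*2020 Mathematics Subject Classification.* Primary: 90C26, 90C20; Secondary: 90C22, 68W25.

*Key words and phrases.* DC programming, indefinite quadratic constraints, semidefinite relaxation, Gaussian rounding, approximation bound.

## 1. Introduction.

Let \(\mathbb F=\mathbb R\) and \(\beta=1\), or \(\mathbb F=\mathbb C\) and \(\beta=2\). We study the problem
\[
\begin{aligned}
\text{find}\quad&x\in\mathbb F^n\\
\text{s.t.}\quad&q(x)=(q_1(x),\dots,q_s(x))\in\mathcal Y,\\
&N(x)\le1,\\
&\|F_kx-f_k\|^2\ge1,\quad k=1,\dots,m,
\end{aligned}\tag{1}
\]
where \(\mathcal Y\subseteq\mathbb R^s\) is a polyhedron, \(N\) is a norm, and \(q_j(x)=x^*B_jx+2\operatorname{Re}b_j^*x+r_j\) with \(B_j\) Hermitian and \(r_j\) real. Nothing is assumed about the rank or inertia of \(B_j\). Each \(q_j\) is a difference of convex (DC) functions, so (1) is the constraint system of a DC program in the sense of Gu, Xiao and Zhang [10]. We regard \(s\) as fixed and \(m,n\) as large. Three special cases motivate the problem.

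**1.1. Homogeneous quadratic minimization.** Transmit beamforming leads to
\[
\min\ N(x)^2\quad\text{s.t.}\quad x^*A_kx\ge1,\quad k=1,\dots,m.\tag{2}
\]
Let \(N\) be Euclidean. The semidefinite programming (SDP) relaxation has ratio \(O(m^{2/\beta})\) when all \(A_k\) are positive semidefinite [16], and also when one is indefinite [13]. With two indefinite matrices the ratio is unbounded. Gu, Xiao and Zhang run their convex approximations method ISCA on counterexamples of this kind. They observe that it reaches a global solution from suitable initial points, but their theory gives only stationarity.

**1.2. Two-sided quadratic constraints.** Power and interference limits add convex constraints \(x^*D_ix\le1\), \(i=1,\dots,m_1\), which define a norm when \(\sum_iD_i\succ0\). Rounding loses a factor \(O(\log m_1)\) on them [17], and one indefinite constraint can be added [6, 13]. So, Ye and Zhang [19] treat convex and reverse convex constraints together, with all matrices positive semidefinite.

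**1.3. Small solutions of quadratic systems.** For \(m=0\) and \(N=\|\cdot\|_p\), problem (1) asks for a solution of a quadratic system with small \(\ell_p\) norm. With one homogeneous inequality this is the \(\ell_p\) Grothendieck problem [15]. For \(2<p<\infty\) its approximation threshold, measured in the norm, is the \(L_p\) norm \(\gamma_p\) of a standard normal variable [11].

The rounding arguments above protect one indefinite form by showing that it lies on the correct side of its mean with constant probability. Two such events can be disjoint. Algebraic methods handle any fixed number of quadratic constraints [3, 7, 9], but their cost is exponential in the total number of constraints. Other approximation results bound the number of negative eigenvalues (see [8]). Local improvement of an SDP point [18] has no general global guarantee. We know of no earlier method with a data-independent guarantee for the full system (1) when \(s\ge2\).

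In this paper, we show that the \(s\) indefinite constraints affect only the running time. Theorem 3.11 applies to any convex set of first and second moments that a bounded feasible point satisfies with a margin. It produces a Gaussian vector with moments in that set, together with a correction that enforces the \(s\) constraints. The correction is small in every seminorm, and it preserves the order of the Gaussian lower tail bounds.

For (1) this gives the following result (Theorem 4.1). Suppose that (1) is feasible, that \(\|x\|\le N(x)\le\Theta\|x\|\), and that \(N\) has a convex relaxation whose Gaussian rounding loses a factor \(\alpha\). With probability at least \(1/2\), we find \(x\) with
\[
\operatorname{dist}(q(x),\mathcal Y)\le\delta,\qquad N(x)\le(1+\varepsilon)\alpha,\qquad\|F_kx-f_k\|^2\ge10^{-8}(\varepsilon/m)^{2/\beta}\ \ \forall k.\tag{3}
\]
The cost is \((L\Theta)^{\operatorname{poly}(s/\varepsilon)}\) exact real operations and convex subproblems, where \(L\) measures the size of the problem.

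The method has three parts. A fixed point argument places each solution of the \(s\) constraints in an ellipsoid described by few parameters. Branching of logarithmic depth then finds a Gaussian vector for which the \(s\) forms fluctuate little. A random correction removes the remaining fluctuation.

Several ingredients come from earlier work. Describing singular points by few multipliers is the idea of [3, 9]. Our branching uses an increment argument of the kind found in correlation rounding [2], and the barycentric spanners of [1]. Barvinok and Rudelson [4] used Gaussian measure to prove solvability of quadratic systems whose matrices have small spectral norm relative to their Frobenius norm.

Section 2 collects preliminaries. The method is stated and analysed in Section 3, and Section 4 returns to the three problems above.

## 2. Preliminaries.

For Hermitian matrices write \(A[x]=x^*Ax\) and \(\langle A,X\rangle=\operatorname{tr}(AX)\). The spectral, Frobenius and nuclear norms are \(\|\cdot\|\), \(\|\cdot\|_F\) and \(\|\cdot\|_*\). For a tuple \(B=(B_1,\dots,B_s)\), the vectors \(B[x]\), \(\langle B,X\rangle\) and \(\operatorname{tr}B\) are defined componentwise, and \(B(\lambda)=\sum_j\lambda_jB_j\). The Euclidean norm of \(\mathbb F^s\) is \(|\cdot|\), and \(\mathbb B\) is the unit ball of \(\mathbb R^s\). All constants in \(O(\cdot)\) and \(\operatorname{poly}(\cdot)\) are absolute.

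Gaussian vectors may be degenerate, and complex ones are circular about their mean. A standard Gaussian vector \(g\) satisfies \(\operatorname{Var}A[g]\le2\|A\|_F^2\). By Jensen's inequality, the expected seminorm of a centered Gaussian vector is monotone in its covariance.

A *moment matrix* with mean \(\bar x\) and covariance \(W\succeq0\) is
\[
Z=\begin{pmatrix}1&\bar x^*\\ \bar x&\bar x\bar x^*+W\end{pmatrix}.
\]
The expectation \(\mathbb E_Z\) of a Hermitian quadratic function under these moments is linear in \(Z\). We write \(Z_x\) for the moment matrix with mean \(x\) and covariance \(0\).

Costs are counted in the real number model. One *step* is an arithmetic operation, a comparison, the extraction of a real root of a univariate polynomial, a normal sample, or a convex subproblem. A convex subproblem maximizes a linear function over a compact set, or reports that the set is empty. The set is described by linear matrix inequalities of polynomial size and by the given convex set \(\mathcal K\) of Section 3.

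**Definition 2.1.** Given \(B\), an integer \(\ell\le n\) and \(G\succ0\), let
\[
\mathcal W(G)=\{\langle B,G^{-1/2}YG^{-1/2}\rangle:\ 0\preceq Y\preceq I/\ell,\ \operatorname{tr}Y=1\}.
\]
By Ky Fan's principle, its support function \(h_G(\mu)\) is the mean of the \(\ell\) largest eigenvalues of \(G^{-1/2}B(\mu)G^{-1/2}\).

**Lemma 2.2.** [14] *A convex body \(\mathcal W\subset\mathbb R^s\) contains a unique ellipsoid \(\omega+M^{-1}\mathbb B\), \(M\succ0\), of maximal volume, and \(\mathcal W\subseteq\omega+sM^{-1}\mathbb B\).*

By uniqueness and compactness, \((\omega,M)\) depends continuously on \(\mathcal W\).

**Lemma 2.3.** *For Hermitian \(P\) and \(Z=FF^*\), put \(\|P\|_Z=\|F^*PF\|_*\).*

*(i) We have \(\|P\|_Z=\max\{\langle P,\Delta\rangle:-Z\preceq\Delta\preceq Z\}\). This is concave in \(Z\), and is at most \(\langle\Gamma,Z\rangle\) whenever \(\Gamma\succeq\pm P\).*

*(ii) At \(Z\succ0\), this function of \(Z\) has gradient \(\Gamma=Z^{-1/2}|Z^{1/2}PZ^{1/2}|Z^{-1/2}\). Moreover \(\Gamma\succeq\pm P\) and \(\langle\Gamma,Z\rangle=\|P\|_Z\).*

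*Proof.* Part (i) follows from the duality of the nuclear and spectral norms. For (ii), a congruence reduces to \(Z=I\). By homogeneity, a supergradient \(\Gamma\) satisfies \(\operatorname{tr}\Gamma=\|P\|_*\) and \(\Gamma[x]\ge|P[x]|\) for all \(x\). Hence \((\Gamma\pm P)/2\) are the positive and negative parts of \(P\), and \(\Gamma=|P|\). ∎

**Lemma 2.4.** [1] *Let \(\mathcal Z\) be a symmetric convex body with support function \(\psi\), and let \(\gamma\mathbb B\subseteq\mathcal Z\subseteq R\mathbb B\). With \(O(s^2\log(2R/\gamma))\) linear maximizations over \(\mathcal Z\), one finds a basis \(d_1,\dots,d_s\in\mathcal Z\) whose dual basis satisfies \(\psi(\nu_j)\le2\). Consequently,*
\[
\max_j|\nu\cdot d_j|\le\psi(\nu)\le2\sum_j|\nu\cdot d_j|.\tag{4}
\]

*Proof.* Start from \(\gamma\) times the standard basis. While some \(d\in\mathcal Z\) has \(\nu_j\cdot d>2\), replace \(d_j\) by \(d\). Each replacement at least doubles the determinant. For (4), use \(\nu=\sum_j(\nu\cdot d_j)\nu_j\). ∎

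We call such a basis a *spanner*.

**Lemma 2.5.** [5, Chapters 13 and 14] *Let a set be defined by a first-order formula over \(\mathbb R\) with two quantifier blocks, and let a finite family of polynomials be given. Suppose that together they involve \(u\ge2\) polynomials of degree at most \(d\) in \(v\) variables. In \((ud)^{\operatorname{poly}(v)}\) steps, one finds a point of the set for each sign pattern that the family takes on it.*

## 3. Chart-based Gaussian rounding method.

The data in this section are Hermitian matrices \(B_1,\dots,B_s\), a polyhedron \(\mathcal Y\), matrices \(A_1,\dots,A_m\succeq0\), a closed convex set \(\mathcal K\) of moment matrices, and \(\varepsilon,\eta,\delta\in(0,1)\). Let \(L\) be the sum of \(n\), \(m\), the number of inequalities defining \(\mathcal Y\), and \(\log_2(2+\sum_k\|A_k\|)\).

**Assumption 1.** There is \(\hat x\) with \(\|\hat x\|\le1\), \(B[\hat x]\in\mathcal Y\) and \(A_k[\hat x]\ge1\) for all \(k\), such that \(Z_x\in\mathcal K\) whenever \(\|x-\hat x\|\le\eta\).

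With a sufficiently small absolute constant \(c_0>0\), set
\[
\theta=\Big(\frac{\varepsilon}{20s^2}\Big)^2,\quad\kappa=\frac{c_0\varepsilon\theta}{s^7},\quad\Lambda=1201s^3,\quad\ell=\Big\lceil\frac{s^4\Lambda^2}{\kappa^2}\Big\rceil,\quad r=(2s+1)\ell,\quad\tau=\frac1{5s\ell}.
\]

**Assumption 2.** For every nonzero \(\mu\in\mathbb R^s\), the matrix \(B(\mu)\) has at least \(r+\ell\) positive eigenvalues.

Both assumptions are in force in the lemmas below. The second is removed in Theorem 3.11 by adding variables. A *scale* is one of the numbers
\[
\gamma=4^{-i}\,\frac{\tau\eta^2}{200s^4\Lambda n},\qquad1\le i\le\lceil(10s^6/\kappa)^2\rceil,\tag{5}
\]
and for each scale we put \(\rho=\kappa\gamma/s^4\).

### 3.1. Charts.

**Definition 3.1.** Let \(c\in\mathbb F^n\), \(y\in\mathcal Y\), \(z\in\mathbb R^s\), and let \(G\) be Hermitian. Let \(M\succ0\) be a real \(s\times s\) matrix with columns \(M_j\), and put \(C_j=B(M_j)\). We call \((c,G,M,y,z)\) a *chart* of scale \(\gamma\) if
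\[
\|c\|\le2,\qquad G\succeq\tau I,\qquad\pm C_j\preceq3sG,\qquad|C[c]-Mz|\le2s,\tag{6}
\]
\[
M(y-z)+\tfrac\gamma4\mathbb B\subseteq\gamma\Lambda M\mathcal W(G).\tag{7}
\]

Condition (7) will let us pass from a point with \(B[x]\) near \(z\) to a point with \(B[x]=y\) by adding a short vector. For a chart, define
\[
p(x)=C[x]-Mz,\qquad H=G+\sum_jC_jcc^*C_j,\qquad\sigma_k(Z)^2=\mathbb E_ZA_k[x]+\rho^2\langle A_k,H^{-1}\rangle.
\]
Let \(\mathbf P_j\) and \(\mathbf H\) be the matrices of \(p_j(x)\) and \(1+H[x-c]\) as forms in \((1,x)\). Expanding \(p_j\) at \(c\) and using (6) gives \(\pm\mathbf P_j\preceq3s\mathbf H\). Thus
\[
\pm\mathbf P(\nu)\preceq3s^2|\nu|\,\mathbf H.\tag{8}
\]
The *relaxation* of the chart is the compact convex set
\[
\mathcal S_0=\Big\{Z\in\mathcal K:\ \langle\mathbf H,Z\rangle\le19s^3,\ \ |\langle\mathbf P,Z\rangle|\le\rho,\ \ \sum_k\sigma_k(Z)^{-\beta}\le20m\Big\}.\tag{9}
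\]
Its three inequalities are SDP representable.

Put \(B_0=I\). We say that \(V\in\mathbb F^{n\times r}\) is *rigid* if the equalities \(U^*B_jU=V^*B_jV\), \(0\le j\le s\), imply \(UU^*=VV^*\).

**Lemma 3.2.** *There exist \(\lambda\in\mathbb F^s\), a rigid \(V\) and \(M\succ0\) with the following property. If*
\[
G=I+B(\operatorname{Re}\lambda)+VV^*,\qquad c=(I+B(\lambda)+VV^*)^{-1}VV^*\hat x,\qquad e=\hat x-c,\tag{10}
\]
*then \((c,G,M,B[\hat x],B[\hat x-\gamma e])\) is a chart for every scale \(\gamma\), and \(H[e]\le18s^3\).*

*Proof.* We obtain the chart from a fixed point.

(i). *The map.* Let \(\lambda\in\mathbb F^s\) and \(\mu_0,\dots,\mu_s\in\mathbb R^s\) range over balls of radius \(\Omega\) about the origin, and write \(\lambda'=\operatorname{Re}\lambda\). Let \(R\) be the Hermitian matrix of least Frobenius norm for which \(G=I+B(\lambda')+R\) satisfies
\[
G\succeq\tau I,\qquad G\succeq B(\mu_0),\qquad G\succeq\pm B(\mu_j),\quad1\le j\le s.\tag{11}
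\]
Write these constraints as \(R\succeq K_i\). Slater's condition holds, so
\[
R=\sum_iY_i,\qquad Y_i\succeq0,\qquad(R-K_i)Y_i=0.\tag{12}
\]
In particular \(R\succeq0\). Shifting by multiples of \(I\) shows that the feasible set is Hausdorff continuous in the parameters. Hence \(R\) is continuous.

The matrix \(I+B(\lambda)+R\) has Hermitian part \(G\), so it is invertible. Put \(c=(I+B(\lambda)+R)^{-1}R\hat x\) and \(e=\hat x-c\). By Assumption 2, the origin is interior to \(\mathcal W=\mathcal W(G)\). Take \((\omega,M)\) from Lemma 2.2 and write \(h=h_G\). Then
\[
\mu\cdot\omega+|M^{-1}\mu|\le h(\mu)\le\mu\cdot\omega+s|M^{-1}\mu|,\qquad|M\omega|\le s.\tag{13}
\]
Let \(b=MB[e]\), and let \(\nu_0\) be \(b\) minus its projection onto \((\Lambda-1)M\mathcal W\). The characterization of projections gives
\[
0\le(\Lambda-1)h(M\nu_0)=\nu_0\cdot b-|\nu_0|^2\le|b|^2/4.\tag{14}
\]
Define \(\Phi_j=\omega_j-(2c+e)^*B_je\). Consider the map
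\[
\lambda\mapsto\lambda+\Phi,\qquad\mu_0\mapsto\frac{(\Lambda-1)M\nu_0}{1+|b|^2},\qquad\mu_j\mapsto\frac{M_j}{3s},\tag{15}
\]
followed by projection onto the balls. It is continuous, so Brouwer's theorem gives a fixed point. There \(\Phi=t\lambda\) with \(t\ge0\), and \(t=0\) unless \(|\lambda|=\Omega\).

(ii). *The basic identity.* Since \(B(\lambda)c=R\,e-c\), we have
\[
\operatorname{Re}\,e^*B(\lambda)(2c+e)=G[e]+R[e]+\|c\|^2-\|\hat x\|^2.
\]
Computing \(\operatorname{Re}\sum_j\bar\lambda_j\Phi_j\) therefore gives
\[
t|\lambda|^2+G[e]+R[e]+\|c\|^2=\|\hat x\|^2+\lambda'\cdot\omega.
\]
From \(B(\lambda')\preceq G\) we get \(\lambda'\cdot\omega\le h(\lambda')\le1\). Hence
\[
G[e]\le2,\qquad\|c\|^2\le2,\qquad|\Phi|\le2/\Omega,\qquad\lambda'\cdot\omega\ge-1.\tag{16}
\]

(iii). *Rank and rigidity.* By (13) and (16),
\[
h(-\lambda')\le s\,h(\lambda')-(s+1)\lambda'\cdot\omega\le2s+1.
\]
The eigenvalues averaged in \(h(-\lambda')\) are nonnegative, so \(-B(\lambda')\preceq(2s+1)\ell G\). Thus \(I\preceq4s\ell G\). The first constraint in (11) is therefore strict, and its multiplier vanishes.

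By (13)–(15), \(h(\mu)<1\) for each \(\mu\in\{\mu_0,\pm\mu_1,\dots,\pm\mu_s\}\). Hence \(G-B(\mu)\) has nullity less than \(\ell\). Each remaining multiplier can be written as \(Y_i=V_iV_i^*\) with \(V_i\in\mathbb F^{n\times\ell}\). Joining these blocks gives \(R=VV^*\) with \(V\in\mathbb F^{n\times r}\).

Suppose that \(U^*B_jU=V^*B_jV\) for \(0\le j\le s\). Then \(\|UU^*\|_F=\|R\|_F\). Each \(K_i\) is a combination of \(B_0,\dots,B_s\), so (12) yields
\[
\langle R,UU^*\rangle\ge\sum_i\langle K_i,U_iU_i^*\rangle=\sum_i\langle K_i,Y_i\rangle=\|R\|_F^2.
\]
It follows that \(UU^*=R\), and \(V\) is rigid.

(iv). *The choice of \(\Omega\).* By Assumption 2 and compactness, there is \(a_0>0\) such that each \(B(\mu)\) is at least \(a_0|\mu|I\) on some subspace of dimension \(r+\ell\). This subspace meets \(\ker R\) in dimension at least \(\ell\).

Taking \(\mu=-\lambda'\) and using \(G\succ0\) gives \(|\lambda'|\le1/a_0\). So the form \(G\) is bounded on \(\ker R\) independently of \(\Omega\). The min-max principle now gives \(h(\mu)\ge a_1|\mu|\) for all \(\mu\), with \(a_1>0\) independent of \(\Omega\). By (13), \(\|M\|\le s/a_1\).

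Fix \(\Omega\) so large that the projections of \(\mu_0,\dots,\mu_s\) are inactive and \(|M\Phi|\le1/4\). Then (11) gives \(\pm C_j\preceq3sG\), and hence \(|b_j|\le6s\).

(v). *The chart conditions.* We have \(2c^*C_je=(M\omega-b-M\Phi)_j\). So \(|c^*C_je|\le4s\) and \(H[e]\le18s^3\).

From \(B(\mu_0)[e]\le G[e]\le2\) and (14),
\[
|\nu_0|^2\le\nu_0\cdot b\le\frac{2(1+36s^3)}{\Lambda-1}\le\frac1{16}.
\]
Let \(y=B[\hat x]\) and \(v=M(y-B[c])=M\omega-M\operatorname{Re}\Phi\). Then \(v+\frac34\mathbb B\subseteq M\mathcal W\), and so
\[
v+b+\tfrac12\mathbb B\subseteq\Lambda M\mathcal W.
\]
For \(z=B[\hat x-\gamma e]\), direct expansion gives \(M(y-z)=\gamma(v+(1-\gamma)b)\). Since \(\gamma|b|\le1/4\), (7) follows. Finally, \(|C[c]-Mz|=(1-\gamma)|v-\gamma b|\le2s\). ∎

Rigidity is what allows us to search for the chart.

**Lemma 3.3.** *In \((nr)^{\operatorname{poly}(r)}\) steps, one can list rational maps of degree \((nr)^{\operatorname{poly}(r)}\) in \(\operatorname{poly}(r)\) real variables whose images together contain every rigid matrix.*

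*Proof.* The entries of \(V^*B_jV\) define at most \(S=(s+1)r^2\) real quadratic forms on the real space \(\mathbb F^{n\times r}\). If \(V\) is rigid, their common level set through \(V\) lies in a linear space of dimension at most \(2r^2\).

Suppose that \(V\) lies in a subspace \(\mathcal L\) of dimension greater than \(S+2r^2\). Choose a basis of the span of the forms restricted to \(\mathcal L\). Its differentials at \(V\) are dependent, since otherwise the level set would contain a manifold of dimension greater than \(2r^2\). So some combination \(Q\) of the forms is nonzero on \(\mathcal L\) and has \(V\) in the kernel of \(Q|_{\mathcal L}\).

Replace \(\mathcal L\) by this kernel. The span of the restricted forms loses a dimension. Starting from the whole space, at most \(S\) replacements give a subspace that contains \(V\) and has dimension at most \(S+2r^2\).

If \(\Pi\) is the orthogonal projector onto \(\mathcal L\), the next subspace is the kernel of \(X=I-\Pi+(\Pi Q\Pi)^2\). When this kernel has dimension \(k\ge1\), its projector is the coefficient of \(t^{k-1}\) in \(\operatorname{adj}(tI+X)\), divided by the coefficient of \(t^k\) in \(\det(tI+X)\).

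Thus, for each sequence of dimensions, the last projector is a rational function of degree \((nr)^{O(S)}\) in the at most \(S^2\) coefficients of the combinations. It can be computed by interpolating determinants. The matrix \(V\) is a linear combination of at most \(S+2r^2\) columns of this projector. We enumerate all dimension sequences and all choices of columns. ∎

**Lemma 3.4.** *In \((L/\eta)^{\operatorname{poly}(s/\varepsilon)}\) steps, one can list charts such that the relaxation of one of them contains \(Z_{x^\sharp}\) for some point \(x^\sharp\).*

*Proof.* We first choose the scale. Take the charts of Lemma 3.2, and let \(x^\gamma=\hat x-\gamma e\) and \(\sigma_k=\sigma_k(Z_{x^\gamma})\). With \(a_k=\|A_k^{1/2}\hat x\|\ge1\) and \(b_k=\|A_k^{1/2}e\|\), we have
\[
\sigma_k\ge\max\{|a_k-\gamma b_k|,\ \rho b_k/(5s^2)\}.
\]
At most one scale satisfies \(a_k/2<\gamma b_k<3a_k/2\), and for that scale \(\sigma_k\ge\kappa/(10s^6)\). For all others \(\sigma_k\ge1/2\). Averaging over (5), we obtain a scale with
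\[
\sum_k\sigma_k^{-\beta}\le5m.\tag{17}
\]

We next construct the list. Fix a scale and a map from Lemma 3.3. Regard its variables, together with \(\lambda\), \(V^*\hat x\in\mathbb F^r\), \(M\), \(y\) and \(z\), as unknowns. There are \(\operatorname{poly}(s/\varepsilon)\) of them, and \(G,c\) are rational in them by (10).

Being a chart is a formula as in Lemma 2.5. Indeed, matrix inequalities are sign conditions on characteristic polynomials. Condition (7) says that for every unit \(\nu\) there are \(t_1,\dots,t_\ell\) such that \(\prod_i(t-t_i)\) divides \(\det(tG-C(\nu))\) and
\[
\frac{\gamma\Lambda}{\ell}\sum_it_i\ge\nu\cdot M(y-z)+\frac\gamma4.
\]

Let \(T\) be the inverse Cholesky factor with \(T^*HT=I\). Consider the real and imaginary parts of the entries of
\[
c,\quad T,\quad p(c),\quad T^*C_jc,\quad T^*C_jT,\quad A_k^{1/2}c,\quad A_k^{1/2}T.\tag{18}
\]
Each has the form \(f=f_1\sqrt{f_2}\) with \(f_1,f_2\) rational in the unknowns. By (6), each is at most \(2^L\operatorname{poly}(s\ell)\) in modulus.

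Let \(\zeta=\rho/(2ns\ell)^{c_1}\), where \(c_1\) is a large absolute constant. Record the sign of each \(f\), and compare \(|f|\) with all numbers \(\zeta(1+\zeta)^i\), \(i\ge0\), up to the bound above. These are polynomial sign conditions. Lemma 2.5 gives one chart for each pattern within the stated cost.

One listed chart, marked by tildes, has the same pattern as the chart chosen in (17). Thus \(|\tilde f-f|\le\zeta(1+|f|)\) for every \(f\) in (18). Put
\[
v=T^{-1}(x^\gamma-c),\qquad x^\sharp=\tilde c+\tilde Tv.
\]
Then \(\tilde H[x^\sharp-\tilde c]=\|v\|^2\le18s^3\). The first five items of (18) are bounded by \(\operatorname{poly}(s\ell)\), and \(p(x^\gamma)=0\). For large \(c_1\) it follows that
\[
\|x^\sharp-x^\gamma\|\le\rho,\qquad|\tilde p(x^\sharp)|\le\rho.
\]
So \(\|x^\sharp-\hat x\|\le\rho+3\gamma\le\eta\), and \(Z_{x^\sharp}\in\mathcal K\).

Finally, \(\sigma_k=\|(A_k^{1/2}x^\gamma,\ \rho A_k^{1/2}T)\|_F\). The numbers \(1\), \(\|A_k^{1/2}c\|\) and \(\|A_k^{1/2}T\|_F\) are all at most \(6s^2\sigma_k/\rho\). Passing to the listed chart and to \(x^\sharp\) therefore changes \(\sigma_k\) by at most \(\zeta\operatorname{poly}(ns)\sigma_k/\rho\le\sigma_k/2\). With (17), this proves the last inequality in (9). ∎

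### 3.2. Algorithm.

Fix a chart. For a nonempty \(\mathcal S\subseteq\mathcal S_0\) cut out by further linear inequalities, let
\[
\mathcal Z(\mathcal S)=\{\langle\mathbf P,\Delta\rangle:\ -Z\preceq\Delta\preceq Z,\ Z\in\mathcal S\}+\gamma\mathbb B.
\]
By Lemma 2.3, its support function is
\[
\varphi_{\mathcal S}(\nu)=\max_{Z\in\mathcal S}\|\mathbf P(\nu)\|_Z+\gamma|\nu|.
\]
By (8) and (9), \(\gamma\mathbb B\subseteq\mathcal Z(\mathcal S)\subseteq58s^5\mathbb B\).

**Lemma 3.5.** *With polynomially many steps, one finds \(Z\in\mathcal S\) and \(\Gamma\succeq0\) such that, for all \(\nu\in\mathbb R^s\) and \(Z'\in\mathcal S\),*
\[
\|\mathbf P(\nu)\|_Z+\gamma|\nu|\ge\varphi_{\mathcal S}(\nu)/(2s),\tag{19}
\]
\[
\pm\mathbf P(\nu)\preceq2s\,\varphi_{\mathcal S}(\nu)\,\Gamma,\qquad\langle\Gamma,Z'\rangle\le1.\tag{20}
\]

*Proof.* Compute a spanner of \(\mathcal Z(\mathcal S)\), with dual basis \(\nu_j\). Let \(Z\) be the average of the \(s\) moment matrices that produce it. Concavity and (4) give (19).

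Put \(\iota=(\gamma/(30s^4))^2/(n+1)\). Using the factor \((Z'^{1/2},\sqrt\iota\,\mathbf H^{-1/2})\) in Lemma 2.3, together with (8) and (9), we get
\[
\|\mathbf P(\nu)\|_{Z'+\iota\mathbf H^{-1}}\le\|\mathbf P(\nu)\|_{Z'}+\gamma|\nu|.
\]
For \(\nu=\nu_j\), maximize the left side over \(Z'\in\mathcal S\), and let \(\Gamma_j\) be its gradient at the maximizer. Lemma 2.3(ii) and first-order optimality give \(\Gamma_j\succeq\pm\mathbf P(\nu_j)\) and \(\langle\Gamma_j,Z'\rangle\le\varphi_{\mathcal S}(\nu_j)\le2\) on \(\mathcal S\). By (4), \(\Gamma=\sum_j\Gamma_j/(2s)\) satisfies (20). ∎

**Definition 3.6.** For \(Z\in\mathcal S_0\) with mean \(\bar x\) and covariance \(W\), put
\[
Q_j=W^{1/2}C_jW^{1/2},\qquad l(\nu)=W^{1/2}C(\nu)\bar x,\qquad\psi(\nu)=\|Q(\nu)\|_*+\gamma|\nu|.
\]
We call \(Z\) *flat* if
\[
\|Q(\nu)\|_F+\|l(\nu)\|\le\kappa\,\psi(\nu)\qquad\text{for all }\nu\in\mathbb R^s.\tag{21}
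\]

The left side of (21) measures the Gaussian fluctuation of \(\nu\cdot p\), while \(\psi\) measures how much we can correct. The norm \(\psi\) is the support function of
\[
\mathcal Z=\{\langle Q,\Delta\rangle:-I\preceq\Delta\preceq I\}+\gamma\mathbb B.
\]
From now on, \(d_j\) is a spanner of \(\mathcal Z\), \(\nu_j\) is its dual basis, and \(|\cdot|_\circ\) is the norm with unit ball \(\mathcal Z\). Then
\[
\tfrac12\max_j|\nu_j\cdot d|\le|d|_\circ\le\sum_j|\nu_j\cdot d|.\tag{22}
\]
We *accept* \(Z\) if the left side of (21) is at most \(\kappa/s\) at every \(\nu_j\). By (4), an accepted matrix is flat. Conversely, \(Z\) is accepted if (21) holds with \(\kappa/(2s)\) in place of \(\kappa\).

Vectors \(u,v\) are *\(C\)-orthogonal* if \(u^*C_jv=0\) for all \(j\). Put \(d_0=M(y-z)+\theta\operatorname{tr}Q\).

**Lemma 3.7.** *Let \(Z\) be flat, let \(d\in d_0+\theta\mathcal Z\), and let \(\mathcal L\subseteq\mathbb F^n\) be a subspace of codimension at most \(16s^3\). One can draw \(u=u'+u''\in\mathcal L\) such that \(u'\) is centered Gaussian with covariance at most \(2\theta W\), and*
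\[
\mathbb E|C[u]-d|_\circ=O(s^4\kappa),\qquad\mathbb E\|u''\|\le\sqrt{\gamma\Lambda/\tau}.
\]

*Proof.* By (7), the definition of \(\mathcal Z\) and \(\theta\le1/4\), an SDP gives
\[
d=\langle Q,Y'\rangle+\langle C,G^{-1/2}Y''G^{-1/2}\rangle,
\]
where \(0\preceq Y'\preceq2\theta I\), \(0\preceq Y''\preceq(\gamma\Lambda/\ell)I\) and \(\operatorname{tr}Y''=\gamma\Lambda\). With independent standard Gaussian vectors \(g',g''\), set
\[
u'=W^{1/2}\Pi'Y'^{1/2}g',\qquad u''=G^{-1/2}\Pi''Y''^{1/2}g''.
\]
Here \(\Pi'\) is the orthogonal projector onto \(\{v:W^{1/2}v\in\mathcal L\}\). The projector \(\Pi''\) is chosen in the same way, so that \(u''\) lies in \(\mathcal L\) and is \(C\)-orthogonal to \(u'\). Both projectors have corank \(O(s^3)\), and \(C[u]=C[u']+C[u'']\).

A projector of corank \(k\) satisfies \(\|A-\Pi A\Pi\|_*\le2k\|A\|\). Hence \(C(\nu)[u']\) differs from \(\langle Q(\nu),Y'\rangle\) by \(O(s^3\|Q(\nu)\|_F)\) in \(L_2\). For \(u''\), conditionally on \(u'\), (6) bounds the corresponding error by
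\[
O\big(s^5|\nu|\gamma\Lambda/\sqrt\ell\big)=O(s^3\kappa\gamma|\nu|).
\]
The total error in direction \(\nu\) is \(O(s^3\kappa)\psi(\nu)\), and (22) gives the first estimate. The other assertions follow from \(Y'\preceq2\theta I\) and \(G\succeq\tau I\). ∎

We say that such a vector is *aimed at* \(d\). Let \(J=\lceil(400s^4/\kappa)^2\rceil\).

**Algorithm CGR**

**Step 0.** List the charts of Lemma 3.4.

**Step 1.** For each chart, start from \(\mathcal S=\mathcal S_0\). Apply the following *phase* recursively to depth \(1+\lceil s\log_2(58s^5/\gamma)\rceil\), discarding empty sets.

Compute \(\Gamma\) satisfying (20), and write \(\chi(x)=\Gamma^{1/2}(1,x)\). Set \(\mathcal S_1=\mathcal S\) and \(\Pi_1=0\). For \(t=1,\dots,J^2\):

- Compute \(Z_t\in\mathcal S_t\) satisfying (19) for \(\mathcal S_t\).
- Let \(\Pi_{t+1}\) project onto the span of the range of \(\Pi_t\) and the eigenvectors of \(\Gamma^{1/2}Z_t\Gamma^{1/2}\) with eigenvalue greater than \(1/J\).
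- Branch over the points \(v\) of a \(J^{-1/2}\)-net of the unit ball of that span, and set
\[
\mathcal S_{t+1}=\{Z\in\mathcal S_t:\ \mathbb E_Z\|\Pi_{t+1}\chi(x)-v\|^2\le1/J\}.
\]

Split \(Z_1,\dots,Z_{J^2}\) into \(J\) consecutive blocks of length \(J\), and record the average of each block. The next phase starts from \(\mathcal S_{J^2+1}\).

**Step 2.** Select a recorded average \(Z\) that is accepted, together with its chart.

**Step 3.** Draw \(n\times(4-\beta)\) matrices \(U',U''\) with independent centered Gaussian columns of covariance \(W\) and \(H^{-1}\), respectively. Put \(U_0=\sqrt{1-\theta}\,U'+\rho U''\).

Let \(d^{\pm j}=d_0\pm\frac\theta2d_j\). For each \(i\in\{\pm1,\dots,\pm s\}\), build the \(4-\beta\) columns of a matrix \(U_i\) as follows. For each column, draw \(2s\) vectors aimed at the points \(d^i\pm\frac\theta2d_j\). Each must be \(C\)-orthogonal to \(\bar x\), to the columns of \(U_0\), and to all earlier aimed vectors. Write \(d^i\) as a convex combination \(\sum_ua_uC[u]\) of their values, and take \(\sum_u\sqrt{a_u}\,u\) as the column.

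**Step 4.** Draw \(\xi_0,\xi_{\pm1},\dots,\xi_{\pm s}\) independently and uniformly from the unit sphere of \(\mathbb F^{4-\beta}\). With
\[
D(\xi)=p(\bar x+U_0\xi)+\theta\operatorname{tr}Q,\qquad\pi_{\pm j}(\xi)=\frac1{2s}\mp\frac{\nu_j\cdot D(\xi)}\theta,
\]
return
\[
g=\bar x+U'\xi_0,\qquad x=\bar x+U_0\xi_0+\sum_{i\ne0}\sqrt{\pi_i(\xi_0)}\,U_i\xi_i.\tag{23}
\]
If a convex combination in Step 3 does not exist, or some \(\pi_i(\xi_0)<0\), return \(x=g\) instead.

### 3.3. Approximation analysis.

**Lemma 3.8.** *Step 1 records an accepted matrix and takes \((L/\eta)^{\operatorname{poly}(s/\varepsilon)}\) steps.*

*Proof.* Since \(\langle\Gamma,Z_t\rangle\le1\), the rank of \(\Pi_t\) is at most \(J^3\). With grid nets, one phase has \(2^{O(J^6)}\) branches. The depth is \(\operatorname{poly}(s/\varepsilon)\log(L/\eta)\), which gives the cost.

Take the chart and the point \(x^\sharp\) of Lemma 3.4. By (20), \(\|\chi(x^\sharp)\|\le1\) as long as \(Z_{x^\sharp}\in\mathcal S\). We can therefore follow a branch on which every set contains \(Z_{x^\sharp}\).

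Suppose that a phase on this branch leads from \(\mathcal S\) to \(\mathcal S'\), and that \(\varphi_{\mathcal S'}(\nu)<\varphi_{\mathcal S}(\nu)/(2s)\) for some unit \(\nu\). Let \(a\) be the volume of the central section of \(\mathcal Z(\mathcal S)\) orthogonal to \(\nu\). By Brunn's theorem, no parallel section is larger. An inscribed double cone then gives
\[
\operatorname{vol}\mathcal Z(\mathcal S')\le a\,\varphi_{\mathcal S}(\nu)/s\le\tfrac12\operatorname{vol}\mathcal Z(\mathcal S).
\]
This can happen at most \(s\log_2(58s^5/\gamma)\) times. So some phase has \(\varphi_{\mathcal S'}\ge\varphi/(2s)\), where \(\varphi=\varphi_{\mathcal S}\). By (19) and concavity, every block average \(Z\) of this phase satisfies
\[
\|\mathbf P(\nu)\|_Z+\gamma|\nu|\ge\varphi(\nu)/(4s^2).\tag{24}
\]

Put \(\chi^\sharp=\chi(x^\sharp)\). The numbers \(\|\Pi_t\chi^\sharp\|^2\) are nondecreasing and at most \(1\). Hence some block, starting at \(t_0\), has \(\|(\Pi_t-\Pi_{t_0})\chi^\sharp\|^2\le1/J\) throughout. For \(t\) in this block, decompose
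\[
\chi-\Pi_{t_0}\chi^\sharp=(\Pi_t-\Pi_{t_0})\chi^\sharp+\Pi_t(\chi-\chi^\sharp)+(\Pi_{t+1}-\Pi_t)\chi+(I-\Pi_{t+1})\chi.
\]
Take the inner product with a unit vector \(f\). Under \(Z_t\), the four terms have mean squares at most
\[
1/J,\qquad4/J,\qquad\|(\Pi_{t+1}-\Pi_t)f\|^2,\qquad1/J.
\]
The third bounds sum to at most \(1\) over the block. Thus the covariance of \(\chi\) under the block average \(Z\) has spectral norm at most \(28/J\). Its mean has norm at most \(1\). By (20),
\[
\|Q(\nu)\|\le56s\,\varphi(\nu)/J,\qquad\|l(\nu)\|\le2s\sqrt{28/J}\,\varphi(\nu).\tag{25}
\]

Factoring \(Z\) by its mean and covariance, and using \(|p(\bar x)+\operatorname{tr}Q|\le\rho\), we obtain
\[
\|\mathbf P(\nu)\|_Z=\left\|\begin{pmatrix}\nu\cdot p(\bar x)&l(\nu)^*\\ l(\nu)&Q(\nu)\end{pmatrix}\right\|_*\le2\|Q(\nu)\|_*+2\|l(\nu)\|+\rho|\nu|.
\]
With (24) and (25), this gives \(\varphi\le16s^2\psi\). Since \(\|Q(\nu)\|_F^2\le\|Q(\nu)\|\,\|Q(\nu)\|_*\), we conclude that
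\[
\|Q(\nu)\|_F+\|l(\nu)\|\le\frac{200s^3}{\sqrt J}\psi(\nu)\le\frac\kappa{2s}\psi(\nu).
\]
So \(Z\) is accepted. ∎

**Lemma 3.9.** *There is an event \(\mathcal E\) of probability at least \(1-\varepsilon/2\), determined by Step 3, on which \(x\) is given by (23), \(B[x]=y\), and*
\[
\big|\sqrt{2s\,\pi_i(\xi)}-1\big|\le\frac1{4s}\qquad\text{for all }i\text{ and all unit }\xi.\tag{26}
\]

*Proof.* Let \(\mathcal E\) be the event that every aimed vector has error \(|C[u]-d|_\circ\le\theta/(4s)\), and that \(\sup_{\|\xi\|=1}|D(\xi)|_\circ\le\theta/(16s^2)\).

There are at most \(12s^2\) aimed vectors, and each is subject to at most \(16s^3\) linear equations. By Lemma 3.7 and Markov's inequality, the first requirement fails with probability \(O(s^7\kappa/\theta)\).

Let \(w^a\) be the columns of \(U_0\). For unit \(\xi\), the vector \(D(\xi)\) is a combination, with bounded coefficients, of the real and imaginary parts of
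\[
p(\bar x)+\theta\operatorname{tr}Q+C[w^a],\qquad\bar x^*Cw^a,\qquad(w^a)^*Cw^b\quad(a\ne b).
\]
Take the inner product with \(\nu\). The terms not involving \(U''\) have \(L_2\) norm \(O(\rho|\nu|+\|Q(\nu)\|_F+\|l(\nu)\|)\). By (8) and (9), the others have \(L_2\) norm \(O(s^4\rho+s^2\rho^2n)|\nu|\). Both bounds are \(O(\kappa)\psi(\nu)\). By (22), the second requirement fails with probability \(O(s^3\kappa/\theta)\). For small \(c_0\), we get \(\Pr(\mathcal E)\ge1-\varepsilon/2\).

Now assume \(\mathcal E\). By (4),
\[
\max_j\tfrac\theta2|\nu\cdot d_j|\ge\tfrac\theta{4s}\psi(\nu).
\]
So no hyperplane strictly separates \(d^i\) from the \(2s\) values drawn for a column, and the convex combinations exist. The columns of all \(U_i\), \(i\ne0\), are mutually \(C\)-orthogonal, and \(C[U_i\xi_i]=d^i\). Estimate (26) follows from (22). Finally,
\[
p(x)=p(\bar x+U_0\xi_0)+\sum_{i\ne0}\pi_id^i=p(\bar x+U_0\xi_0)+d_0-D(\xi_0)=M(y-z),
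\]
which means that \(B[x]=y\). ∎

The correction depends on the Gaussian sample, so it might cancel that sample in a reverse convex constraint. The next lemma bounds the probability of this.

**Lemma 3.10.** *Let \(A\succeq0\), \(\Sigma=(1-\theta)W+\rho^2H^{-1}\) and \(\sigma^2=A[\bar x]+\langle A,\Sigma\rangle>0\). Then, for all \(t>0\),*
\[
\Pr\{\mathcal E,\ A[x]\le t^2\}\le(14t/\sigma)^\beta.
\]

*Proof.* Condition on an outcome of Step 3 in \(\mathcal E\). For a unit vector \(f\), put \(a=A^{1/2}f\), so that \(A[x]\ge|a^*x|^2\). We have
\[
a^*x=a^*\bar x+X_0+\sum_{i\ne0}\sqrt{\pi_i(\xi_0)}\,X_i,\qquad X_i=a^*U_i\xi_i.
\]
A coordinate of a uniform point on the sphere of \(\mathbb R^3\), or of \(\mathbb C^2\), is uniform on the unit ball of \(\mathbb F\). So the \(X_i\) are independent and uniform on centered balls of radii \(b_i=\|U_i^*a\|\). We claim that
\[
\Pr\{|a^*x|\le t\}\le(4t/b_0)^\beta.\tag{27}
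\]

Let \(i_0\) maximize \(b_i\) over \(i\ne0\), and put \(b=b_{i_0}/\sqrt{2s}\). Condition also on \(\xi_i\) for \(i\notin\{0,i_0\}\). By (26), the event \(|a^*x|\le t\) forces
\[
\Big|a^*\bar x+X_0+\frac1{\sqrt{2s}}\sum_{i\ne0,i_0}X_i\Big|\le t+2b.
\]
This condition involves only \(\xi_0\) and has probability at most \(((t+2b)/b_0)^\beta\). If \(b\le t\), (27) follows. If \(b>t\), then for each \(\xi_0\) the event has probability at most \((4t/(3b))^\beta\) over \(\xi_{i_0}\). Multiplying the two bounds proves (27).

Suppose first that \(\langle A,\Sigma\rangle\ge\sigma^2/2\). Choose \(f\) along the longest column of \(A^{1/2}U_0\), so that \(b_0^2\ge\|A^{1/2}U_0\|_F^2/3\). Without conditioning, \(\|A^{1/2}U_0\|_F^2/\langle A,\Sigma\rangle\) is a convex combination of squared norms of standard Gaussian vectors \(g'\) in \(\mathbb F^{4-\beta}\). The moment \(\mathbb E\|g'\|^{-\beta}\) equals \(\sqrt{2/\pi}\) for \(\beta=1\) and \(1\) for \(\beta=2\). Jensen's inequality gives \(\mathbb Eb_0^{-\beta}\le(\sqrt6/\sigma)^\beta\), and (27) proves the assertion.

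Otherwise choose \(f\) along \(A^{1/2}\bar x\), so that \(|a^*\bar x|\ge0.7\sigma\). We may assume \(t\le0.1\sigma\). If \(b_0\ge0.3\sigma\), use (27).

If \(b_0<0.3\sigma\), condition on \(\xi_0\). The sum \(\sum_{i\ne0}\sqrt{\pi_i}X_i\) is zero or has a rotation invariant log-concave density, which is radially nonincreasing. The event requires the sum to lie in a ball of radius \(t\) at distance at least \(0.3\sigma\) from the origin. This has probability at most \((t/(0.3\sigma))^\beta\). ∎

**Theorem 3.11.** *Suppose that Assumption 1 holds. In \((L/\eta)^{\operatorname{poly}(s/\varepsilon)}\) steps, one can generate a Gaussian vector \(g\) and a random vector \(x\) such that:*

*(i) the moment matrix of \(g\) belongs to \(\mathcal K\);*

*(ii) for every seminorm \(N\) with \(N\le\|\cdot\|\),*
\[
\mathbb EN(x-g)\le\varepsilon\,\mathbb EN(g-\mathbb Eg)+\eta;
\]

*(iii) for every \(t>0\), with probability at least \(1-\varepsilon-m(320t)^\beta\),*
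\[
\operatorname{dist}(B[x],\mathcal Y)\le\delta\qquad\text{and}\qquad A_k[x]\ge t^2,\quad k=1,\dots,m.
\]

*Proof.* First let Assumption 2 hold, and run Algorithm CGR. By Lemma 3.8, Step 2 succeeds. For each \(\xi_0\), the vector \(U'\xi_0\) is centered Gaussian with covariance \(W\). So \(g\) is Gaussian with moment matrix \(Z\), which proves (i).

The last sum in (23) combines at most \(12s^2\) aimed vectors, with coefficients of modulus at most \(1\). By Lemma 3.7,
\[
\mathbb EN(x-g)\le\big(\theta+12s^2\sqrt{2\theta}\big)\mathbb EN(g-\bar x)+\rho\sqrt{n/\tau}+12s^2\sqrt{\gamma\Lambda/\tau}.
\]
The choice of \(\theta\) and (5) give (ii).

For \(A=A_k\), the number \(\sigma^2\) in Lemma 3.10 is at least \(0.9\,\sigma_k(Z)^2\). Hence (9) gives
\[
\sum_k\Pr\{\mathcal E,\ A_k[x]\le t^2\}\le(14t)^\beta\cdot\frac{20m}{0.9}\le m(320t)^\beta.
\]
By Lemma 3.9, (iii) holds with \(\varepsilon/2\) in place of \(\varepsilon\), and with \(B[x]\in\mathcal Y\).

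In the general case, add variables \(u_j,v_j\in\mathbb F^{r+\ell}\) and replace \(B_j[x]\) by
\[
B_j[x]+\delta'(\|u_j\|^2-\|v_j\|^2).
\]
Leave the new variables free in \(\mathcal K\), and extend \(A_k\) and \(\hat x\) by zeros. Both assumptions now hold.

By (ii), (6) and (9), the enlarged output has expected norm at most \(R_0=7+3\sqrt{18s^3/\tau}\). So its norm is at most \(2R_0/\varepsilon\) with probability at least \(1-\varepsilon/2\). Take \(\delta'=\delta(\varepsilon/(2R_0))^2\) and delete the new coordinates. On that event the values of the \(s\) forms change by at most \(\delta\), and (i)–(iii) follow. ∎

### 3.4. Implementation issues.

(i). *Subproblems.* If \(\mathcal K\) is SDP representable, all convex subproblems are SDPs. Steps 0–2 are deterministic, and further samples require only Steps 3 and 4.

(ii). *The cost model.* The subproblems are assumed to be solved exactly, and we do not analyse bit complexity. The accuracy \(\delta\) affects the sizes of the numbers but not the number of steps.

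(iii). *The exponent.* The exponent is far too large for computation, so we report no numerical experiments. Polynomial dependence on \(s\) cannot be expected, since approximate solvability of quadratic systems is NP-hard when \(s\) is unrestricted.

## 4. Applications.

Let \(N\) be a norm that we can evaluate, with \(\|x\|\le N(x)\le\Theta\|x\|\). A closed convex set \(\mathcal N\) of Hermitian matrices is an *\(\alpha\)-relaxation* of \(N\) if it has two properties:

- \(xx^*\in\mathcal N\) whenever \(N(x)\le1\);
- \(\mathbb EN(g)\le\alpha\) for every Gaussian vector \(g\) with \(\mathbb Egg^*\in\mathcal N\).

Necessarily \(\alpha\ge1\). For problem (1), define \(L\) using \(A_k=(-f_k,F_k)^*(-f_k,F_k)\).

### 4.1. Convex, reverse convex and indefinite constraints together.

**Theorem 4.1.** *Suppose that (1) is feasible and that an \(\alpha\)-relaxation of \(N\) is given. For \(\varepsilon,\delta\in(0,1)\), a point satisfying (3) can be found with probability at least \(1/2\) in \((L\Theta)^{\operatorname{poly}(s/\varepsilon)}\) steps.*

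*Proof.* Homogenize with a variable \(x_0\), and add \(|x_0|^2=1\) to the \(s\) quadratic constraints. A solution \((1,x)\) has Euclidean norm at most \(2\), and Theorem 3.11 applies to this radius after rescaling.

Use \(\varepsilon'=\varepsilon/50\) and \(\eta=\varepsilon'/\Theta\), and let \(\mathcal K\) be defined by \(\mathbb E_Zxx^*\in(1+\varepsilon')^2\mathcal N\). Assumption 1 holds. Parts (i) and (ii) of the theorem, with the seminorm \(N(x)/\Theta\), give
\[
\mathbb EN(x)\le(1+2\varepsilon')(1+\varepsilon')\alpha+\varepsilon'\le(1+5\varepsilon')\alpha.
\]
By Markov's inequality, \(N(x)\le(1+\varepsilon/2)\alpha\) with probability at least \(\varepsilon/3-5\varepsilon'\).

If \(m\ge1\), take \(t=(\varepsilon/(10m))^{1/\beta}/320\) in part (iii). All bounds then hold together with probability at least
\[
\varepsilon/3-6\varepsilon'-\varepsilon/10\ge\varepsilon/10.
\]
On this event \(x\) is bounded. If the accuracy used in Theorem 3.11 is small enough, \(x/x_0\) satisfies (3). Draw \(\lceil10/\varepsilon\rceil\) samples and return one that does. ∎

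In the following examples, a linear change of variables makes \(\Theta\) polynomial in the dimensions.

**Example 1.** Let \(N(x)^2=\max_{i\le m_1}D_i[x]\), where \(D_i\succeq0\) and \(\sum_iD_i\succ0\). Take \(\mathcal N=\{X\succeq0:\langle D_i,X\rangle\le1\ \forall i\}\). Each \(D_i[g]^{1/2}\) has mean at most \(1\) and is a \(1\)-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives \(\alpha=1+\sqrt{2\ln m_1}\).

Thus, for a feasible system, we lose \(O(\log(m_1+1))\) on the convex quadratic constraints and \(O(m^{2/\beta})\) on the reverse convex ones, while the \(s\) indefinite constraints hold within \(\delta\). These are the orders known without indefinite constraints [16, 17, 19].

**Example 2.** Let \(\mathbb F=\mathbb R\), \(2\le p<\infty\) and \(N(x)=\|Ex\|_p\) with \(E\) injective. Take
\[
\mathcal N=\Big\{X\succeq0:\ \sum_i(EXE^T)_{ii}^{p/2}\le1\Big\}.
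\]
For \(p\ge2\), the \(L_p\) norm of a Rademacher sum is at most \(\gamma_p\) times its \(L_2\) norm [12]. The same holds for a normal variable with any mean, by attaching a random sign to the mean and using the central limit theorem. Hence \(\mathbb EN(g)^p\le\gamma_p^p\), and \(\alpha=\gamma_p\).

So if \(s\) quadratic equations and inequalities have a solution of \(\ell_p\) norm at most \(1\), we find a \(\delta\)-solution of norm at most \((1+\varepsilon)\gamma_p\). For \(p>2\), approximating \(\max\{x^TBx:\|x\|_p\le1\}\) within any factor below \(\gamma_p^2\) is NP-hard [11]. Improving on the factor \(\gamma_p\) is therefore NP-hard already for \(s=1\) and \(m=0\).

**Example 3.** Let \(x\) be an \(n_1\times n_2\) matrix and let \(N\) be the spectral norm. Define \(\mathcal N\) by the moment conditions \(\mathbb Exx^*\preceq I\) and \(\mathbb Ex^*x\preceq I\). The mean then has norm at most \(1\), and the centered part is a matrix Gaussian series with variance parameter at most \(1\). By [20, Theorem 4.1.1], its expected norm is at most \(\sqrt{2\ln(n_1+n_2)}\). Hence \(\alpha=1+\sqrt{2\ln(n_1+n_2)}\).

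### 4.2. An initial point for convex approximations.

**Corollary 4.2.** *Let \(N\) be as in Theorem 4.1. Suppose that (2) is feasible with optimal value \(v^*\), and that at most \(s\) of its matrices are not positive semidefinite. With probability at least \(1/2\), \(O(1+\log(v^*\|A_1\|))\) calls to Theorem 4.1 give a feasible point \(x^0\) with*
\[
N(x^0)^2\le O(\alpha^2m^{2/\beta})\,v^*,
\]
*where the constant is absolute.*

*Proof.* For \(R=2^i\|A_1\|^{-1/2}\), \(i=0,1,\dots\), add the constraint \(N(x)\le R\), rescale, and apply Theorem 4.1 with \(\varepsilon=\delta=1/2\). Stop at the first output that satisfies the corresponding bounds (3).

Since \(v^*\ge1/\|A_1\|\), with probability at least \(1/2\) we stop with \(R\le2\sqrt{v^*}\). The output has \(N(x)\le2\alpha R\) and \(A_k[x]\ge10^{-8}(2m)^{-2/\beta}\) for every \(k\). Multiplying it by \(10^4(2m)^{1/\beta}\) gives \(x^0\). ∎

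Write the constraints of (2) in DC form, and start ISCA at \(x^0\) with trial step sizes at most \(1\). Its iterates remain feasible. Under the hypotheses of [10, Theorem 3.7], their objective values do not increase. Every iterate and every accumulation point therefore satisfies the global bound of Corollary 4.2.
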